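# The Exact Price of a Fixed Lag in Non-Convex SGD

Claude

*Autonomous unpublished manuscript*

***Abstract*—LAGA hides communication by applying each averaged gradient one iteration late. We determine how many iterations this costs. We consider SGD with any fixed lag $d$ and a constant step size $\eta$, on $L$-smooth non-convex objectives with bounded-variance noise, and measure the average squared gradient norm. A convergence guarantee exists exactly when $\eta L<2\sin\frac{\pi}{4d+2}$, and we give it in closed form. A one-dimensional quadratic attains our bound asymptotically at every stable step size when $d\le2$, and on a range containing the optimal step size when $d\ge3$. Elsewhere the bound is tight within a factor of 1.12. This gives the exact asymptotic iteration complexity for every lag and noise level. With the step size and a real-valued accumulation count tuned for both methods, LAGA improves the asymptotic worst-case training time of synchronous SGD by a factor below 1.36. No fixed lag improves it by more than 5/3.**

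***Index Terms*—optimization, non-convex, delayed gradients, lower bounds**

## 1. Introduction

In synchronous SGD (SSGD), the workers wait while their gradients are averaged. LAGA, proposed by Hakimi, Zamir Aviv, Levy and Schuster [8], computes the next accumulated gradient during this wait. At a given accumulation count, an iteration becomes up to twice as fast, but each update uses a gradient that is one iteration old. The analysis in [8] shows that LAGA converges at the same order as SSGD when the stochastic gradients have a bounded second moment.

The overlap saves a constant factor in time per iteration. To decide whether it pays, we need the constant factor that it loses in iterations.

The order of convergence under lag is well understood. Arjevani et al. [2] showed that on convex quadratics the lag affects only a lower-order term. Stich and Karimireddy [15] proved this for non-convex objectives, improving on [13], and [9], [14] treat variable delays. These results determine rates up to constant factors. A recent work [3] allows constant step sizes inversely proportional to the number of asynchronous workers, and estimates the threshold on a non-convex example numerically.

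Exact results are known in two special cases. Without lag, the classical bound of Ghadimi and Lan [5] is asymptotically tight, and [1] gives the exact rate of the best noise-free iterate. On quadratics, the stability threshold is due to Levin and May [12] and was applied to asynchronous training in [6]. Küchler and Mensch [10] computed the stationary variance of the corresponding continuous-time linear equation. We are not aware of an exact non-convex threshold or rate for a general lag.

We show that the quadratic formulas govern the whole non-convex class. We sum smoothness inequalities over the trajectory, in the spirit of the multiplier method [17], [11], which [7] applies to delayed momentum on strongly convex functions. The sums constrain the correlations between gradients at most $d$ iterations apart. A discrete oscillator equation then identifies the extremal correlations. Our contributions are as follows:

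- We prove a closed-form guarantee for every fixed lag and every stable constant step size, without bounded gradients. It is asymptotically exact on a range containing the optimal step size, and within a factor of 1.12 elsewhere.
- We derive the exact asymptotic iteration complexity of lagged SGD with a tuned constant step size.
- We bound the resulting wall-clock speedup over SSGD when both methods also tune their accumulation count.
- We construct non-convex examples showing that, without noise, even the best iterate asymptotically needs at least $d+1$ times as many iterations as tuned gradient descent.

## 2. Problem Setting

As in [8], $N$ workers minimize $f=\frac1N\sum_i f_i$ over $\mathbb R^n$, where $f_i(x)=\mathbb E[F_i(x;\xi)]$. Each worker accumulates $\tau$ stochastic gradients per iteration. Algorithm 1 is SSGD for $d=0$ and LAGA-SGD for $d=1$.

**Algorithm 1** SGD with lag $d$, where $\bar g_t=0$ for $t<0$

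1: Worker $i$ computes $\frac1\tau\sum_{j=1}^{\tau}\nabla F_i(x_t;\xi^t_{i,j})$
2: Start an AllReduce of these vectors, with average $\bar g_t$
3: Once $\bar g_{t-d}$ is available, set $x_{t+1}\leftarrow x_t-\eta\,\bar g_{t-d}$

**Assumption 1.**

1) **Smoothness:** *$\nabla f$ is $L$-Lipschitz, and $f(x_0)-f^*\le\Delta$, where $f^*=\inf f$ and $\Delta>0$.*
2) **Bounded variance:** *The samples are independent, and $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.*

The conditional variance of $\bar g_t$ is thus at most $\nu^2\triangleq\sigma^2/(N\tau)$. Write $h=\eta L$. We study the worst case of the quantity bounded in [8],

$$U_d(h,T)\triangleq\sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2 ,$$

where the supremum is over all dimensions and all instances satisfying Assumption 1.

Let $h_d\triangleq2\sin\frac{\pi}{4d+2}$. By [12], all roots of $z^{d+1}-z^d+h$ lie in the open unit disc if and only if $0<h<h_d$. For such $h$, define

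$$\theta\triangleq\arcsin\frac h2,\qquad \varphi\triangleq(2d+1)\theta<\frac\pi2,\qquad R_d(h)\triangleq\frac{1+\sin\varphi}{2\sin2\theta\,\cos\varphi}. \tag{1}$$

For example,

$$R_0=\frac1{h(2-h)},\qquad R_1=\frac{1+h}{h(1-h)(2+h)},\qquad R_2=\frac{1+h-h^2}{h(2-h)(1-h-h^2)} .$$

For $a,b\ge0$ with $a+b=\varphi$, the sum-to-product formulas give

$$\frac{\sin a+\cos b}{\cos a-\sin b}=\cot\Big(\frac\pi4-\frac\varphi2\Big)=\frac{1+\sin\varphi}{\cos\varphi}. \tag{2}$$

In all proofs we divide the objective by $L$, so that $L=1$ and $\eta=h$.

## 3. Gradient Correlation Analysis

In this section we reduce a run of Algorithm 1 to finitely many linear inequalities. Fix $d\ge1$, $0<h<h_d$ and a horizon $T$. From now on, $g_t=\nabla f(x_t)$ and $f_t=f(x_t)$. The update is

$$x_{t+1}=x_t-h\,g_{t-d}+e_{t+1}, \tag{3}$$

where $e_{t+1}=-h(\bar g_{t-d}-g_{t-d})$ for $t\ge d$, and $e_1=\dots=e_d=0$.

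We extend the run to all integer times without changing $x_0,\dots,x_{T-1}$. For $t\ge T$ we switch off the noise by setting $e_t=0$. For $t<0$ we define

$$x_t=x_0-g_0,\qquad g_t=0,\qquad f_t=f_0-\tfrac12\|g_0\|^2,\qquad e_t=0 ,$$

and we set $e_0=g_0$. Then (3) holds for all $t\in\mathbb Z$. Since $x_t$ depends only on the samples of iterations up to $t-d-1$,

$$\mathbb E\langle e_t,g_s\rangle=\mathbb E\langle e_t,e_s\rangle=0\qquad\text{for } s<t. \tag{4}$$

For $1\le k\le d$ and all $t\in\mathbb Z$,

$$\|g_{t+k}-g_t\|\le\|x_{t+k}-x_t\|,\qquad f_{t+k}\le f_t+\langle g_t,x_{t+k}-x_t\rangle+\tfrac12\|x_{t+k}-x_t\|^2. \tag{5}$$

For $t\ge0$ this is smoothness. For $t<0$ both relations are equalities, because $x_0=\dots=x_d$.

Let $W=\sum_t\mathbb E\|e_t\|^2$ and $\Delta'=f_{-1}-f^*$. Smoothness gives $f(x)-\frac12\|\nabla f(x)\|^2\ge f^*$, and therefore

$$\Delta'\ge0,\qquad 2\Delta'+W\le2\Delta+h^2\nu^2T. \tag{6}$$

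Finally, define

$$r_k\triangleq\sum_{t\in\mathbb Z}\mathbb E\langle g_t,g_{t+k}\rangle,\qquad V_k\triangleq kW+h^2\sum_{|j|<k}(k-|j|)\,r_j . \tag{7}$$

Our goal is to bound $r_0$, which is at least $\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2$.

**Lemma 1.** *The sum $r_0$ is finite, and for $1\le k\le d$,*

$$2(r_0-r_k)\le V_k, \tag{8}$$

$$h\sum_{j=d-k+1}^{d}r_j-\frac{V_k}2\le k\Delta'. \tag{9}$$

*Proof.* **Summing the inequalities.** Suppose first that $r_0<\infty$. By (3),

$$x_{t+k}-x_t=\sum_{i=1}^k\big(e_{t+i}-h\,g_{t+i-1-d}\big).$$

Every noise index here exceeds $t$, and no gradient index does. Hence (4) gives

$$\sum_t\mathbb E\|x_{t+k}-x_t\|^2=V_k,\qquad \sum_t\mathbb E\langle g_t,x_{t+k}-x_t\rangle=-h\sum_{j=d-k+1}^d r_j .$$

Squaring and summing the first inequality in (5) gives (8). Summing the second gives (9), because $\sum_{t\le M}(f_{t+k}-f_t)\ge-k\Delta'$ for every $M$.

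We record two consequences. First, $(r_k)$ is a real positive definite sequence. By Herglotz's theorem, there is a finite nonnegative measure $\mu$ on $[0,\pi/2]$ with $r_k=\int\cos(2kv)\,d\mu(v)$. Second, (9) with $k=1$ shows that for every $\lambda\ge0$,

$$r_d\ge r_0\cos2d\theta-\frac{\lambda W}2\quad\Longrightarrow\quad r_0\le\frac{(1+h\lambda)(2\Delta'+W)}{2h(\cos2d\theta-\sin\theta)}. \tag{10}$$

The denominator is positive because $\varphi<\pi/2$.

**Finiteness.** Fix $M\ge T$. After time $M$, continue the run on the quadratic

$$f_M+\langle g_M,x-x_M\rangle+\tfrac12\|x-x_M\|^2$$

instead of $f$. The modified sequence satisfies (3), (4), and (5) with $k=1$, and its function values are at least $f^*$. For $t\ge M$ it obeys $g_{t+1}=g_t-hg_{t-d}$, so its gradients decay geometrically in mean square. The first part of the proof therefore applies to it with $k=1$. In particular, its correlations satisfy (10) and $r_1\ge r_0\cos2\theta-W/2$.

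Let $P$ be the Chebyshev polynomial with $P(\cos y)=\cos dy$. It is convex and increasing on $[\cos\frac\pi d,1]$, an interval containing $\cos2\theta$. It equals $-1$ at the left endpoint and is at least $-1$ on $[-1,1]$. Thus $P$ lies above its tangent at $\cos2\theta$ throughout $[-1,1]$. With $\lambda=P'(\cos2\theta)>0$, this reads

$$\cos2dv\ge\cos2d\theta+\lambda(\cos2v-\cos2\theta).$$

Integrating against $\mu$ gives the hypothesis of (10). This bounds $\sum_{t\le M}\mathbb E\|g_t\|^2$ independently of $M$, so the original sequence has $r_0<\infty$. □

## 4. The Worst Case of Lagged SGD

### 4.1. Convergence Rate

**Theorem 1.** *Consider Algorithm 1 under Assumption 1, with $d\ge0$. For $0<h<h_d$, let*

$$B\triangleq R_d(h)\left(\frac{2L\Delta}{T}+\frac{h^2\sigma^2}{N\tau}\right).$$

1) *If $d\le2$ or $h\le2\sin\frac{\pi}{8d-6}$, then $U_d(h,T)\le B$ for all $T\ge1$.*
2) *For every $0<h<h_d$ and $T\ge1$, we have $U_d(h,T)\le\frac{8+\pi^2}{16}B<1.12\,B$.*
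3) *For fixed $d$ and $0<h<h_d$, we have $U_d(h,T)\ge(1-o(1))B$ as $T\to\infty$, uniformly in the other parameters.*

*For fixed $h\ge h_d$, the ratio $U_d(h,T)/(L\Delta/T+\nu^2)$ tends to infinity with $T$.*

For LAGA-SGD and every $0<\eta<1/L$, the theorem gives the asymptotically exact bound

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{1+\eta L}{(1-\eta L)(2+\eta L)}\left(\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}{N\tau}\right).$$

The upper bound for $d=0$ is that of [5]. For $d=1$, our proof of part 1 reduces to the argument of [8], with the second-moment bound replaced by the actual second moment. Larger lags require all the intermediate correlations.

*Proof of part 1.* Let $d\ge1$. Define $\rho_k=r_0-V_k/2$ for $0\le k\le d+1$. By (8), the slacks $\varepsilon_k=r_k-\rho_k$ are nonnegative for $1\le k\le d$.

**Solving for the correlations.** Definition (7) gives

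$$\rho_k-\rho_{k+1}=\frac{W+h^2r_0}2+h^2\sum_{j=1}^kr_j . \tag{11}$$

Since $2-h^2=2\cos2\theta$, we obtain $\rho_0=r_0$, $\rho_1=r_0\cos2\theta-W/2$, and

$$\rho_{k+1}-2\cos(2\theta)\rho_k+\rho_{k-1}=-h^2\varepsilon_k\qquad(1\le k\le d).$$

The solution of this recurrence is

$$\rho_k=r_0\cos2k\theta-\frac1{\sin2\theta}\Big(\frac W2\sin2k\theta+h^2\sum_{j=1}^{k-1}\varepsilon_j\sin\big(2(k-j)\theta\big)\Big).$$

Set $Y_k=\rho_k+(\rho_k-\rho_{k+1})/h$. Using $h=2\sin\theta$,

$$Y_k=a_kr_0+\frac1{\sin2\theta}\Big(\frac W2b_k+h^2\sum_{j=1}^k\varepsilon_jb_{k-j}\Big),$$

where $a_k=\sin((2k+1)\theta)+\cos2k\theta$ and $b_k=\cos((2k+1)\theta)-\sin2k\theta$.

**Applying the $d$-step descent.** By (11), $Y_d-Y_0$ is the left side of (9) with $k=d$. That inequality therefore reads

$$\alpha r_0-\frac{\beta W}{2\sin2\theta}+\frac{h^2}{\sin2\theta}\sum_{j=1}^d\varepsilon_jb_{d-j}\le d\Delta', \tag{12}$$

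where

$$\alpha=a_d-a_0=2\sin(d\theta)\big[\cos((d+1)\theta)-\sin d\theta\big]>0,$$

$$\beta=b_0-b_d=2\sin(d\theta)\big[\sin((d+1)\theta)+\cos d\theta\big].$$

Identity (2) gives $\beta/(2\alpha\sin2\theta)=R_d(h)$.

**Bounding the slack term.** We have $b_k\ge0$ whenever $(4k+1)\theta\le\pi/2$. The sum in (12) is thus nonnegative if $\theta\le\pi/(8d-6)$. This is the stated condition on $h$, and for $d\le2$ it follows from $h<h_d$.

**Bounding the initial gap.** Put $y=2d\theta<\pi/2$. Then

$$\beta\ge\sin y+1-\cos y\ge y\ge d\sin2\theta ,$$

where the middle inequality follows by integrating $\cos y+\sin y\ge1$. Hence $d/\alpha\le2R_d(h)$, and (12) yields $r_0\le R_d(h)(2\Delta'+W)$. Now apply (6). □

*Proof of part 2.* Let $d\ge1$ and $Q(v)=\sin^2(dv)/\sin^2v$. Since $Q(v)=\sum_{|j|<d}(d-|j|)\cos2jv$, inequality (8) with $k=d$ becomes

$$\int\big(4\sin^2(dv)-h^2Q(v)\big)\,d\mu(v)\le dW. \tag{13}$$

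**Bounding $Q$.** Define $H$ on $[0,1]$ by $H(\sin^2dv)=Q(v)$ for $0\le v\le\frac\pi{2d}$. Differentiating gives

$$H'(\sin^2dv)=\frac1{\sin^2v}\Big(1-\frac{\tan dv}{d\tan v}\Big).$$

With $p=\sin^2v$, we can factor $\cos^2dv=\prod_{j=1}^d(1-p/p_j)$, where $p_j=\sin^2\frac{(2j-1)\pi}{2d}$. Logarithmic differentiation gives

$$\frac{d\tan dv}{\tan v}=\sum_j\frac{1-p}{p_j-p},$$

and the limit $p\to0$ gives $\sum_j1/p_j=d^2$. Therefore

$$H'(\sin^2dv)=-\frac1{d^2}\sum_j\frac{1-p_j}{p_j(p_j-p)} .$$

This is nonincreasing in $v$, so $H$ is concave. We also have $Q(v)\le H(\sin^2dv)$ for $\frac\pi{2d}<v\le\frac\pi2$, because $\sin v$ is increasing.

Let $\kappa=d\tan\theta/\tan d\theta$. Bounding $H$ by its tangent at $\sin^2d\theta$ shows that, on $[0,\pi/2]$,

$$4\sin^2dv-h^2Q(v)\ge\frac4\kappa\big(\sin^2dv-\sin^2d\theta\big)=\frac2\kappa\big(\cos2d\theta-\cos2dv\big).$$

By (13), the hypothesis of (10) holds with $\lambda=\kappa d$.

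**Comparing with $R_d$.** Let $D=\sin(2d\theta)/\cos\theta$, which is at most $1$ because $\varphi<\pi/2$. Identity (2) and the bound $d\theta<\pi/4$ give

$$R_d(h)=\frac{1+D}{2h(\cos2d\theta-\sin\theta)},\qquad \frac{h\kappa d}{D}=\frac{d^2\sin^2\theta}{\sin^2d\theta}\le\frac{\pi^2}8 .$$

The bound in (10) thus exceeds $R_d(h)(2\Delta'+W)$ by a factor of at most

$$\frac{1+\pi^2D/8}{1+D}\le\frac{8+\pi^2}{16}.$$

Applying (6) completes the proof. □

*Proof of the lower bounds.* Take $F_i(x;\xi)=x^2/2+\sigma\xi x$ on $\mathbb R$, where $\xi$ is a uniform random sign, and start at $x_0=\sqrt{2\Delta}$. Let $X_t$ be the noise-free trajectory starting at $1$, and let $S_m(h)=\sum_{t=0}^{m-1}X_t^2$. By linearity, $x_t=\sum_{s=0}^tX_{t-s}e_s$. Using (4), for $T\ge m+d$,

$$U_d(h,T)\ge S_m(h)\Big(\frac{2\Delta}T+h^2\nu^2\,\frac{T-m-d}T\Big). \tag{14}$$

It remains to evaluate $S_\infty(h)$. Suppose $0<h<h_d$. For $d=0$, a geometric series gives $S_\infty=R_0$. For $d\ge1$, apply Section 3 to the trajectory $X_t$. It has $W=1$ and $\Delta'=0$, and (8) and (9) are equalities. All slacks vanish, and equality in (12) gives $S_\infty=R_d(h)$.

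If $h\ge h_d$, the generating function $\sum_tX_tz^t=(1-z+hz^{d+1})^{-1}$ has a pole in the closed unit disc, so $S_\infty=\infty$. Both claims follow from (14) by letting $T\to\infty$ and then $m\to\infty$. □

*Remark.* For $h<h_d$, these iterates stay in a bounded interval independent of $T$. Continuing the quadratic linearly outside that interval gives an instance that also satisfies the second-moment assumption of [8], for some finite $G$.

For $d=1$ and $h=1$, the noise-free iterates cycle through $1,1,0,-1,-1,0$. We can then take $G=1$, and the average squared gradient is $2/3$. So the term $\eta^2L^2G^2/4$ printed in Theorem 1 of [8] should read $\eta^2L^2G^2$, which is what its proof gives.

### 4.2. Iteration Complexity with a Tuned Step Size

Let $T_d^*$ be the least $T$ for which some constant step size gives $U_d(h,T)\le\epsilon^2$. Define the relative noise level $s=\sigma^2/(N\tau\epsilon^2)$ and

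$$K_d(s)\triangleq\Big(\max_{0<h<h_d}\Big[\frac1{R_d(h)}-sh^2\Big]\Big)^{-1}. \tag{15}$$

**Corollary 1.** *Under Assumption 1, for every $d\ge0$ and $s\ge0$,*

$$T_d^*\le\Big\lceil\frac{2L\Delta}{\epsilon^2}K_d(s)\Big\rceil ,$$

*and the ratio of the two sides tends to $1$ as $L\Delta/\epsilon^2\to\infty$ with $d$ and $s$ fixed. Moreover, $K_0(s)=s+1$ and*

$$s+\tfrac32d\le K_d(s)\le s+2d+1. \tag{16}$$

*As $s\to\infty$, $K_d(s)-s\to2d+1$. As $d\to\infty$, $K_d(0)/d\to(1+\sin y_*)/(2y_*^2)\approx1.532$, where $y_*=\cos y_*$.*

*Proof.* **Upper bound.** The bracket in (15) is positive for small $h$ and has nonpositive limits at both endpoints, so its maximum is attained. Since $\tan2\theta>2\theta$,

$$\frac{\partial\ln R_d}{\partial\theta}=\frac{2d+1}{\cos\varphi}-2\cot2\theta>\frac{\varphi-\cos\varphi}{\theta\cos\varphi}.$$

If $d\ge3$ and $\theta\ge\pi/(8d-6)$, then $\varphi>\pi/4$, and this derivative is positive. The maximizer therefore lies in the range of part 1 of Theorem 1, which gives the bound on $T_d^*$.

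**Lower bound.** Rescale so that $L=\epsilon=1$, and let $\Delta\to\infty$. The first gradient of the quadratic forces $T_d^*\ge2\Delta$. Together with the upper bound, this places all limit points of $2\Delta/T_d^*$ in $[1/K_d(s),1]$. Since $S_{d+2}(h)\ge(1-h)^2$, inequality (14) shows that the step sizes achieving $T_d^*$ stay bounded.

Take a subsequence on which they converge to some $h\ge0$ and $2\Delta/T_d^*\to\delta$. Each $S_m$ is continuous, so (14) gives $S_m(h)(\delta+sh^2)\le1$ for all $m$. Hence $0<h<h_d$, and

$$\delta\le\frac1{R_d(h)}-sh^2\le\frac1{K_d(s)}.$$

**Estimating $K_d$.** The value of $K_0$ follows from $1/R_0=2h-h^2$. For $d\ge1$, write $1/R_d=2h\cos\theta\,J(\varphi)$, where $J(y)=\cos y/(1+\sin y)$. Since $J'(y)=-1/(1+\sin y)$, the function $J$ is decreasing and convex on $[0,\pi/2]$, with $J'\ge-1$. Using $\cos\theta\,J(\theta)=1-\sin\theta$ and $\theta\cos\theta\le\sin\theta$, we get

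$$1/R_d(h)\ge2h-(2d+1)h^2 .$$

The choice $h=1/(s+2d+1)<h_d$ gives the upper bound in (16). The two sides of the last display differ by $O(h^3)$, and the maximizer is at most $2/s$ because $1/R_d\le2h$. Thus $K_d(s)=s+2d+1+O(1/s)$.

Since $\varphi\ge dh$, we also have $1/R_d\le2hJ(dh)$. The function $2yJ(y)$ is maximized at $y_*$, where it equals $2y_*^2/(1+\sin y_*)<2/3$. This bounds $K_d(0)/d$ from below by the stated limit, and choosing $\varphi=y_*$ attains the limit as $d\to\infty$.

It also gives $J(2/3)<1/2$, so convexity yields $J(y)\le1-3y/4$ on $[0,2/3]$. Put $k=3d/2$. For $h\le1/k$, the bracket in (15) is at most $2h-(s+k)h^2$. For $h>1/k$, it is at most $1/k-s/k^2$. Both are at most $1/(s+k)$, which completes (16). □

## 5. Limits on the Speedup

### 5.1. Training Time with Tuned Accumulation

Measure time in units of one micro-batch computation, and let an AllReduce take time $C>0$. In the timing model of [8], an iteration takes $\tau+C$ for SSGD and $\max(\tau,C)$ for LAGA. For a general lag, $x_{t+d+1}$ requires the gradient at $x_t$ to be computed and then communicated. The long-run time $p$ per iteration therefore satisfies

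$$p\ge\tau,\qquad(d+1)p\ge\tau+C. \tag{17}$$

Let $s_1=\sigma^2/(N\epsilon^2)>0$. By Corollary 1, the asymptotic worst-case training time is $2L\Delta/\epsilon^2$ times the *cost* $p\,K_d(s_1/\tau)$. We treat $\tau$ as a positive real number and let each method optimize it. The *tuned speedup* is the optimal cost of SSGD divided by that of the lagged method.

**Corollary 2.** *Under (17), the tuned speedup is at most $5/3$ for every $d\ge1$ and all $s_1,C>0$. For LAGA-SGD, with $d=1$ and $p=\max(\tau,C)$, it is always below $1.36$, and it exceeds $1.35$ when $s_1/C=2.7^2$.*

*Proof.* The optimal cost of SSGD is $\min_\tau(\tau+C)(1+s_1/\tau)=(\sqrt{s_1}+\sqrt C)^2$. With $k=3d/2$, the Cauchy–Schwarz inequality and (16) give

$$(\sqrt{s_1}+\sqrt C)^2\le\Big(\frac\tau p+\frac C{kp}\Big)\,p\,K_d(s_1/\tau).$$

By (17), the first factor is at most $\tau/p+(d+1-\tau/p)/k\le1+d/k=5/3$.

For $d=1$, the bracket in (15) equals $2h-\frac{2h^2}{1+h}-(1+s)h^2$. Its maximizer satisfies $(1+s)h=(1+h)^{-2}\le1$, so $\frac1{1+h}\ge\frac{1+s}{2+s}$ there. It follows that

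$$K_1(s)\ge\frac{(s+1)(s+4)}{s+2}=s+3-\frac2{s+2}.$$

The resulting lower bound on the cost decreases in $\tau$ for $\tau\le C$ and increases for $\tau\ge C$. With $v=\sqrt{s_1/C}$, the speedup is therefore at most

$$\frac{(1+v)^2(v^2+2)}{(v^2+1)(v^2+4)}<\frac{34}{25}.$$

The last inequality follows from the identity

$$34(v^2+1)(v^2+4)-25(1+v)^2(v^2+2)=\big(v-\tfrac52\big)^2\big(9v^2-5v+\tfrac{55}4\big)+\tfrac1{16}.$$

For $v=2.7$, the choice $\tau=C$ and $h=0.1$ gives a speedup of at least $3.7^2\big(\frac2{11}-0.0829\big)>1.354$. □

This does not contradict the 2.96x speedup reported in [8]. That figure measures throughput on specific networks against SSGD without accumulation.

### 5.2. The Best Iterate

Without noise, the average gradient norm on the quadratic is dominated by the first iterates. We now show that lag remains costly when only the best iterate counts.

**Theorem 2.** *Let $\sigma=0$. Fix $d\ge1$, $h>0$ and $c>h\max(0,1-h^2/h_d^2)$. For all sufficiently large $T$, there is an objective on $\mathbb R^3$ satisfying Assumption 1 on which Algorithm 1 has*

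$$\min_{0\le t<T}\|\nabla f(x_t)\|^2\ge\frac{L\Delta}{cT}.$$

Since $h(1-h^2/h_d^2)\le2h_d/(3\sqrt3)$, no fixed step size has a leading constant below $3\sqrt3/(2h_d)$. Gradient descent with $h=2/\sqrt3$ has leading constant $3\sqrt3/4$ [1]. The ratio is $1/\sin\frac\pi{4d+2}$, which equals $2$ for $d=1$ and exceeds $d+1$ for $d\ge2$. By (17), lag makes an iteration at most $d+1$ times faster, so the overlap gives no asymptotic gain in this regime.

We use the following interpolation result [16], [4]. Suppose finitely many triples $(x_i,g_i,f_i)$ satisfy, for all $i,j$,

$$\Big|f_j-f_i-\tfrac12\langle g_i+g_j,x_j-x_i\rangle\Big|\le\tfrac14\big(\|x_j-x_i\|^2-\|g_j-g_i\|^2\big). \tag{18}$$

Then some $1$-smooth function has these values and gradients, and its minimum is $\min_i(f_i-\frac12\|g_i\|^2)$.

*Proof.* The trajectory will be a helix that turns at the resonant frequency of the lag. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Put $z=e^{\mathrm i\pi/(2d+1)}$ and $\lambda=h_d/h$, so that $z^d(z-1)=-h_d$. Choose $v\in(0,1)$ with $\lambda v<1$ and $h(1-v^2)<c$. For small $\delta>0$, set

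$$v_t=\min\big(v,\ \delta\max(0,t-2d-1)\big),\qquad u_t=\sqrt{1-v_t^2},$$

$$q_t=h\sum_{0\le j<t-d}u_j,\qquad y_t=v_tz^t/\lambda ,$$

and define

$$x_t=(q_t,y_t),\qquad g_t=\Big(-u_t,\ \frac{y_{t+d}-y_{t+d+1}}h\Big),\qquad f_t=\frac\lambda2|y_t|^2-\sum_{0\le j<t}u_j(q_{j+1}-q_j).$$

The triples for $t=0,\dots,d$ coincide, and $x_{t+1}=x_t-hg_{t-d}$ for $t\ge d$.

Below, implied constants depend only on $d$, $h$ and $v$. Both $u_t$ and $v_t$ change by $O(\delta)$ per step. Hence $g_t=(-u_t,\lambda y_t)+O(\delta)$ and $\|g_t\|^2=1+O(\delta)$.

**Checking interpolation.** Let $d\le i<j$ and $k=j-i$. On the left of (18), the complex coordinate contributes $O(\delta)$, since the trapezoid rule is exact for $\frac\lambda2|y|^2$. The real coordinate contributes $O(\delta k^2)$. On the right, we use

$$q_j-q_i\ge kh\sqrt{1-v^2},\qquad|y_j-y_i|\le k\big(hv+O(\delta)\big),$$

$$\|g_j-g_i\|^2\le\lambda^2|y_j-y_i|^2+O(\delta k^2).$$

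These give

$$\|x_j-x_i\|^2-\|g_j-g_i\|^2\ge k^2\Big(h^2\big(1-\max(1,\lambda^2)v^2\big)-O(\delta)\Big).$$

The leading coefficient is positive, so (18) holds for all pairs once $\delta$ is small enough.

**Bounding the initial gap.** Interpolate the triples with $t\le T$. Algorithm 1 follows the prescribed trajectory on the resulting function, and

$$f(x_0)-f^*\le h(1-v^2)T+O(1/\delta).$$

Choosing $\delta$ small and then $T$ large gives $\min_{t<T}\|g_t\|^2\ge(f(x_0)-f^*)/(cT)$. A rescaling $f\mapsto a^2f(\cdot/a)$ makes the initial gap equal to $\Delta$. □

## 6. Conclusions

We determined the stability threshold and the tuned asymptotic iteration complexity of constant-step SGD with any fixed lag on smooth non-convex objectives. For the average squared gradient norm, both are set by a one-dimensional quadratic. The guarantee for LAGA-SGD therefore needs no bounded-gradient assumption, and the bound that replaces it cannot be improved asymptotically. Its worst-case advantage over equally well tuned SSGD is a factor below 1.36.

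For $d\ge3$ and $2\sin\frac\pi{8d-6}<\eta L<h_d$, our upper and lower bounds differ by a factor of up to 1.12, and we do not know whether the quadratic remains extremal there. Theorem 2 gives only a lower bound for the best iterate. Our results do not cover momentum or varying step sizes.

## References

[1] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. The exact worst-case convergence rate of the gradient method with fixed step lengths for L-smooth functions. *Optimization Letters*, 2022.

[2] Y. Arjevani, O. Shamir, and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. In *Algorithmic Learning Theory*, 2020.

[3] Delay-independent constant stepsizes suffice for pure asynchronous SGD. *arXiv preprint arXiv:2612.47628*.

[4] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *International Conference on Machine Learning*, 2020.

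[5] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

[6] N. Giladi, M. Shpigel Nacson, E. Hoffer, and D. Soudry. At stability's edge: How to adjust hyperparameters to preserve minima selection in asynchronous training of neural networks? In *International Conference on Learning Representations*, 2020.

[7] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. *arXiv preprint arXiv:2610.37444*, 2026.

[8] I. Hakimi, R. Zamir Aviv, K. Y. Levy, and A. Schuster. LAGA: Lagged AllReduce with gradient accumulation for minimal idle time. In *IEEE International Conference on Data Mining*, 2021.

[9] A. Koloskova, S. U. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. In *Advances in Neural Information Processing Systems*, 2022.

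[10] U. Küchler and B. Mensch. Langevin's stochastic differential equation extended by a time-delayed term. *Stochastics and Stochastics Reports*, 1992.

[11] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.

[12] S. A. Levin and R. M. May. A note on difference-delay equations. *Theoretical Population Biology*, 1976.

[13] X. Lian, Y. Huang, Y. Li, and J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. In *Advances in Neural Information Processing Systems*, 2015.

[14] K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. In *Advances in Neural Information Processing Systems*, 2022.

[15] S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *Journal of Machine Learning Research*, 2020.

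[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM Journal on Optimization*, 2017.

[17] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 1968.
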